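# The Price of Weight Sharing in Contrastive Representation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-supervised contrastive methods pass two augmented views through one encoder and score them by $f(x)^\top f(x')$. Their theory usually identifies the learned score with the pointwise mutual information (PMI) of the views, which two separate encoders can approximate arbitrarily well. How far a single encoder of unlimited capacity can fall short of this target has remained open. We determine the worst-case shortfall for augmentations that act independently on $d$ coordinates. For every finite augmentation channel $W$, the largest excess risk over data distributions is $d\,\Gamma(W)-O(\sqrt{d\log d})$, where $\Gamma(W)$ is the value of an explicit convex program on one coordinate. Under additive Gaussian noise, the excess risk vanishes if and only if the data are Gaussian, and its worst case is asymptotically half a bit per dimension. For bit-flip noise we give examples in which two encoders extract about $\sqrt d/2$ nats and every shared encoder extracts at most $3$. These worst-case lower bounds rest on the fact that a shared encoder can resolve the distribution of positive pairs only in cut norm.

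## 1 Introduction

Contrastive representation learning trains an encoder to recognize two random augmentations of the same data point (van den Oord et al., 2018; Chen et al., 2020). Let $p$ be the distribution of the two views $(X,X')$ and let $\mu$ be their common marginal. With infinitely many negatives, a score $s$ has risk (Wang and Isola, 2020)

$$
\mathcal L(s)=\mathbb E_{(X,X')\sim p}\log \mathbb E_{Y\sim\mu}\exp\big(s(X,Y)-s(X,X')\big), \tag{1}
$$

where the temperature is absorbed into $s$. The minimum is $\mathcal L^*=-I(X;X')$. It is attained by $\mathrm{PMI}=\log r$, where $r=dp/d(\mu\otimes\mu)$.

Much of the theory takes this minimizer to describe what a large model learns. For two-tower scores $f(x)^\top g(x')$ this is justified, since Li et al. (2026) prove that ReLU towers make the excess risk arbitrarily small. Methods such as SimCLR, however, use one encoder for both views. Johnson et al. (2023) interpret the resulting kernel $\exp(f(x)^\top f(x'))$ as an approximation of $r$. The argument of Huh et al. (2024) for the Platonic representation hypothesis requires $f(x)^\top f(x')$ to equal the PMI up to offsets, which they verify under a diagonal-dominance condition.

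For augmented views, $r$ is always a positive semidefinite kernel. Its logarithm need not be, even after offsets are added (Schoenberg, 1938; Horn, 1969). This observation does not say which augmentations and data are affected, or whether the effect is appreciable. We therefore ask:

> **How much does it cost to use the same encoder for both views, when dimension, capacity and optimization are unlimited?**

Let $\mathcal S_{\rm sh}$ be the class of all shared-encoder scores. Any learned $\hat s\in\mathcal S_{\rm sh}$ satisfies

$$
\mathcal L(\hat s)-\mathcal L^*=\Big[\mathcal L(\hat s)-\inf_{\mathcal S_{\rm sh}}\mathcal L\Big]+\Delta(p),\qquad \Delta(p):=\inf_{\mathcal S_{\rm sh}}\mathcal L-\mathcal L^* .
$$

Larger networks and longer training affect only the first term. We call $\Delta$ the *price of weight sharing* and prove the following.

- **When sharing is free.** Under a boundedness condition, $\Delta$ is comparable to the sum of the squared negative eigenvalues of the centered PMI operator. Under Gaussian noise, $\Delta=0$ exactly for Gaussian data (Section 4).
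- **The worst-case price.** For every finite channel applied coordinatewise, the worst-case price per coordinate converges to an explicit constant $\Gamma(W)$. This constant is positive unless the rows of $W$ are pairwise equal or disjoint. Random datasets just too large to be decoded from one view attain it (Section 5).
- **Half a bit per dimension.** Under Gaussian noise at signal-to-noise ratio $S$, the constant is $\frac12\log\frac{1+2S}{1+S}$. Without a power constraint it is $\frac12\log2$, for cosine scores as well (Section 6).

## 2 Related Work

The PMI is the optimal critic in contrastive bounds on mutual information (van den Oord et al., 2018; Poole et al., 2019). Several downstream guarantees are stated in terms of the distance to this unrestricted optimum (Oko et al., 2025; Lin and Mei, 2025; Uesaka et al., 2025). Li et al. (2026) bound the approximation error of two towers by the spectral tail of the PMI operator. We use their operator in Section 4, where the signs of its eigenvalues become the relevant quantity.

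For a shared encoder, positive results concern special distributions or other losses. Zimmermann et al. (2021) treat latent models in which the similarity is well specified, and Huh et al. (2024) give a sufficient condition for exact representation. The spectral loss of HaoChen et al. (2021) fits $r$ rather than $\log r$ and so avoids the obstruction. Okuno et al. (2019) show that inner products with offsets approximate conditionally positive definite similarities. Neyshabur et al. (2013) separate symmetric from asymmetric binary hashes by code length. To our knowledge, no earlier work determines the contrastive risk lost through sharing when the dimension is unrestricted.

Our lower bounds adapt the soft-covering argument of Wyner (1975) and Han and Verdú (1993) to the cut norm (Frieze and Kannan, 1999). Zhai et al. (2024) also obtain sample-size bounds that depend on the augmentation rather than on the encoder class. They work with kernel approximation and a $\chi^2$-type complexity, whereas our thresholds concern (1) and are exact mutual informations.

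## 3 Problem Formulation

**Notations.** Logarithms are natural and all spaces are standard Borel. We write $H$ for entropy, $h$ for differential entropy, and $I(q)$ for the mutual information of a pair with law $q$. For symmetric measures, $q\succeq p$ means that $\int u(x)u(x')\,d(q-p)\ge0$ for all bounded measurable $u$. We use standard facts of information theory as found in Cover and Thomas (2006).

**Positive Pairs.** A data point $Z$ has law $\nu$. An augmentation is a Markov kernel $z\mapsto W_z$. Given $Z$, the views $X,X'$ are independent draws from $W_Z$. Thus

$$
p=p_\nu=\int W_z\otimes W_z\,\nu(dz)\succeq0,\qquad I(p)=2I(Z;X)-I(Z;X,X')\le I(Z;X). \tag{2}
$$

We assume throughout that $I(Z;X)<\infty$.

**Shared Encoders and Approximation Error.** Define

$$
\mathcal S_{\rm sh}=\big\{f(x)^\top f(x')\ \big|\ D\in\mathbb N,\ f:\mathcal X\to\mathbb R^D\text{ bounded and measurable}\big\}.
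$$

Cosine scores at any temperature form the subclass in which $\|f\|$ is constant. The information extracted by shared encoders is $I_{\rm sh}(p):=-\inf_{\mathcal S_{\rm sh}}\mathcal L$, so that $\Delta(p)=I(p)-I_{\rm sh}(p)$.

Allowing offsets and unbounded encoders does not change this value. Call $s$ *admissible* if

$$
s(x,x')=f(x)^\top f(x')+a(x)+b(x'),\qquad \|f\|\in L_2(\mu),\quad a,b\in L_1(\mu).
$$

**Lemma 3.1.** *Let $V(s)=\mathbb E_p\,s-\log\mathbb E_{\mu\otimes\mu}e^{s}$.*

1. *$I_{\rm sh}(p)$ is the supremum of $V(s)$ over admissible $s$.*
2. *If $q$ is a symmetric probability measure with marginals $\mu$ and $q\succeq p$, then $I_{\rm sh}(p)\le I(q)$.*
3. *Passing the two views independently through the same Markov kernel does not increase $I_{\rm sh}$.*

The proof is in Appendix A.

## 4 Approximation Analysis via the Spectrum of PMI

We first describe the source of the error. Proofs for this section are in Appendix B.

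**Negative eigenvalues.** Suppose the PMI is bounded. Its integral operator, compressed to the mean-zero functions in $L_2(\mu)$, is self-adjoint and Hilbert–Schmidt. Let $(\lambda_i,\psi_i)$ be its eigenpairs and put

$$
N(x,x')=\sum_{\lambda_i<0}|\lambda_i|\,\psi_i(x)\psi_i(x').
$$

**Theorem 4.1 (Error from the negative spectrum).** *If $|\mathrm{PMI}|\le B$ and $|N|\le B$, then*

$$
\frac{e^{-B}}{2(B+2)}\sum_{\lambda_i<0}\lambda_i^2\ \le\ \Delta(p)\ \le\ \frac{e^{2B}}2\sum_{\lambda_i<0}\lambda_i^2 .
$$

Two towers reproduce a negative eigenvalue by giving one coordinate opposite signs in $f$ and $g$. A shared encoder cannot do this in any dimension.

**Exact representation under Gaussian noise.** The obstruction is present for almost all data under a standard augmentation. The next result needs no boundedness.

**Theorem 4.2 (Only Gaussian data are free).** *Let $W_z=\mathcal N(z,I_d)$ and $\mathbb E\|Z\|^2<\infty$. Then $\Delta(p)=0$ if and only if $Z$ is Gaussian, possibly degenerate.*

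In particular, the PMI of a noisy finite dataset with at least two distinct points cannot be reached by shared encoders, even in the limit.

## 5 Approximation Analysis with Coordinatewise Augmentations

The constants in Theorem 4.1 deteriorate exponentially with the range of the PMI, which typically grows with the input dimension. We now obtain bounds that are sharp in high dimension. Fix a channel $W$ between finite alphabets $\mathcal Z$ and $\mathcal X$, with $|\mathcal X|\ge2$. Data lie in $\mathcal Z^d$ and are augmented by $W^{\otimes d}$. The coordinates of the data may be arbitrarily dependent.

### 5.1 Worst-Case Data

Let $\Delta_d(W)$ be the supremum of $\Delta$ over all data distributions on $\mathcal Z^d$. Let $\mathcal K$ be the convex cone of functions $G(x,x')+a(x)+b(x')$ on $\mathcal X^2$ with $G\succeq0$. For $s\in\mathcal K$, put

$$
Q_s(x'\mid x)=\frac{e^{s(x,x')}}{\sum_y e^{s(x,y)}},\qquad 
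\ell(s,z)=\mathbb E_{X\sim W_z}\,\mathrm{KL}\big(W_z\,\big\|\,Q_s(\cdot\mid X)\big).
$$

**Theorem 5.1 (The price of weight sharing).** *The following two quantities, each defined on one coordinate, are equal:*

$$
\Gamma(W):=\inf_{s\in\mathcal K}\max_{z\in\mathcal Z}\ell(s,z)=\max_{\nu}\big[I(Z;X)-I_{\rm sh}(p_\nu)\big]. \tag{3}
$$

*There is a constant $c_W$ such that, for every $d\ge2$,*

$$
d\,\Gamma(W)-c_W\sqrt{d\log d}\ \le\ \Delta_d(W)\ \le\ d\,\Gamma(W).
$$

The proof is in Appendix D. The upper bound uses a score that is a sum over coordinates and does not depend on the data distribution. Hence, to first order and in the worst case, an arbitrary shared encoder chosen with knowledge of the distribution does no better than a fixed additive one.

**Corollary 5.2.** *$\Gamma(W)=0$ if and only if any two rows $W_z,W_{z'}$ are equal or have disjoint supports. Moreover, suppose $|\mathcal Z|=m$ and each token is kept with probability $\theta\in(0,1)$. Let $H_m(t)$ be the entropy of $t\delta_1+(1-t)\mathrm{Unif}[m]$. Then:*

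| A token that is not kept is | Price per coordinate |
|---|---|
| replaced by a uniform token | $\Gamma=H_m(\theta^2)-H_m(\theta)$ |
| masked | $\theta(1-\theta)\log m\le\Gamma\le\theta(1-\theta)\log m+\log3$ |

### 5.2 Random Datasets

The lower bound in Theorem 5.1 comes from a continuity property of shared encoders. For a pair distribution on a finite set, define

$$
C(p):=H(p)+\Delta(p)=2H(\mu)-I_{\rm sh}(p). \tag{4}
$$

This is the least cross-entropy of a joint model whose log-probabilities are admissible. For a matrix $A$, define the cut norm by

$$
\|A\|_\square=\sup_{|u|,|v|\le1}\Big|\sum_{x,x'}A(x,x')u(x)v(x')\Big|.
$$

**Theorem 5.3 (Continuity in cut norm).** *For any two pair distributions $p,p'$ on a set of $n\ge2$ views,*

$$
|C(p)-C(p')|\le 2+16(\log n)^2\,\|p-p'\|_\square .
$$

The proof, in Appendix C, replaces an arbitrary shared score by an average of bounded separable functions at a cost of at most two nats. The corresponding quantity for two towers is $H(p)$, which has no such continuity.

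Now fix a law $\nu$ on $\mathcal Z$. Draw $Z_1,\dots,Z_M$ independently from $\nu^{\otimes d}$, and let $\hat p$ be the pair distribution obtained by augmenting a uniformly chosen $Z_i$. For one coordinate, write $p=p_\nu$, $I_1=I(Z;X)$ and $I_2=I(Z;X,X')$.

**Theorem 5.4 (Two thresholds).** *Let $M=\lceil e^{Rd}\rceil$ with $R>0$ and $R\notin\{I_1,I_2\}$. As $d\to\infty$,*

$$
\frac{\mathbb E\,I(\hat p)}d\to2\min\{R,I_1\}-\min\{R,I_2\},\qquad
\frac{\mathbb E\,I_{\rm sh}(\hat p)}d\to\begin{cases}R,&R<I_1,\\ I_{\rm sh}(p),&R>I_1.\end{cases}
$$

Below $I_1$, one view identifies its data point, and sharing is free to first order. Between $I_1$ and $I_2$, the data point can be identified only from both views together. Two towers still profit from the particular dataset in this range, while the shared value drops at once to that of the population $\nu^{\otimes d}$. The gap is largest just above $I_1$, where it approaches the expression maximized in (3).

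The gap can account for nearly all of the information.

**Corollary 5.5.** *Flip each of $d$ bits independently with probability $(1-d^{-1/4})/2$. For all large $d$, there is a dataset in $\{0,1\}^d$ with $I(\hat p)\ge(\frac12-o(1))\sqrt d$ and $I_{\rm sh}(\hat p)\le3$.*

Both results are proved in Appendix E.

## 6 Sharp Rates under Gaussian Noise

We return to $W_z=\mathcal N(z,I_d)$. For $0<S<\infty$, let $\Delta_d(S)$ be the supremum of $\Delta$ over data with $\mathbb E\|Z\|^2\le dS$. Let $\Delta_d(\infty)$ be the supremum over data with finite second moment.

**Theorem 6.1 (Half a bit per dimension).** *Put $\Gamma_S=\frac12\log\frac{1+2S}{1+S}$ and $\Gamma_\infty=\frac12\log2$. For every $S\in(0,\infty]$,*

$$
\Delta_d(S)\le d\,\Gamma_S\quad\text{for all }d,\qquad \lim_{d\to\infty}\frac{\Delta_d(S)}d=\Gamma_S .
$$

*For $S=\infty$, both statements remain true if $\mathcal S_{\rm sh}$ is restricted to cosine scores.*

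The proof is in Appendix F. Gaussian data pay nothing by Theorem 4.2. The worst case is nevertheless approached by finite samples from nearly Gaussian distributions, when their size just exceeds what one view can decode.

## 7 Conclusion

A shared inner-product encoder does not in general learn the PMI, however large it is. We identified the first-order worst-case error for all finite coordinatewise augmentations and for Gaussian noise. Guarantees that assume a small excess over the unrestricted optimum therefore need a condition on the data or a richer score when they are applied to shared encoders.

Our results concern the risk (1). A fixed number of negatives gives a different objective, to which the lower bounds need not transfer. The exact constant for cosine scores under a general finite channel, and the exact second-order term in Theorem 5.1, also remain open.

## A Proof of Lemma 3.1

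For bounded $s$, put $\zeta_s(x)=\int e^{s(x,y)}\mu(dy)$. Then

$$
-\mathcal L(s)=\mathbb E_p\,s-\mathbb E_\mu\log\zeta_s=V(s-\log\zeta_s)\ge V(s), \tag{5}
$$

where the last step is Jensen's inequality.

*Part 1.* The equality in (5) gives $I_{\rm sh}\le\sup V$. Conversely, let $s$ be admissible with $V(s)>-\infty$. Its symmetrization is

$$
t(x,x')=f(x)^\top f(x')+c(x)+c(x'),\qquad c=(a+b)/2.
$$

Symmetry of $p$ and Cauchy–Schwarz give $V(t)\ge V(s)$. Shift $c$ so that $\mathbb E_{\mu\otimes\mu}e^t=1$.

Let $A_k=\{\|f\|+|c|\le k\}$. Set $(f_k,c_k)=(f,c)$ on $A_k$ and $(0,-k)$ elsewhere, and define $t_k$ accordingly. Then $t_k=t$ on $A_k^2$ and $t_k\le0$ elsewhere, so $\mathbb E_{\mu\otimes\mu}e^{t_k}\le1+2\mu(A_k^c)$. Integrability gives $k\mu(A_k^c)\to0$, and with dominated convergence this yields $\mathbb E_pt_k\to\mathbb E_pt$. By (5), $\liminf_k[-\mathcal L(t_k)]\ge V(t)$.

Finally, append the coordinate $\beta+c_k/\beta$ to $f_k$. The resulting shared score is $t_k+\beta^2+c_k(x)c_k(x')/\beta^2$. Its risk tends to $\mathcal L(t_k)$ as $\beta\to\infty$.

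*Part 2.* For $s\in\mathcal S_{\rm sh}$ we have $\mathbb E_ps\le\mathbb E_qs$. Hence $-\mathcal L(s)\le\mathbb E_qs-\mathbb E_\mu\log\zeta_s\le I(q)$, by the Donsker–Varadhan inequality.

*Part 3.* Given an admissible score for the processed views, average $f,a,b$ over the kernel. This gives an admissible score for the original views with the same mean on positive pairs. By Jensen's inequality, its exponential moment on independent pairs is no larger. Now apply Part 1. ∎

## B Proofs in Section 4

Both lower bounds follow by perturbing $p$ in a positive semidefinite direction.

**Lemma B.1.** *Let $F$ be a symmetric positive semidefinite kernel with $|F|\le r$ and $\int F(x,y)\mu(dy)=0$ for almost every $x$. With integrals over $\{r>0\}$ against $\mu\otimes\mu$,*

$$
\Delta(p)\ge-\int F\cdot\mathrm{PMI}-\int F^2/r .
$$

*Proof.* The measure $q=(r+F)\,\mu\otimes\mu$ satisfies the hypotheses of Lemma 3.1(2). Since $\log(r+F)\le\log r+F/r$ and $\int F=0$, we have $I(q)\le I(p)+\int F\cdot\mathrm{PMI}+\int F^2/r$. ∎

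### B.1 Proof of Theorem 4.1

Let $\Sigma=\sum_{\lambda_i<0}\lambda_i^2$, so that $\int N^2=\Sigma$ and $\int N\cdot\mathrm{PMI}=-\Sigma$. Apply Lemma B.1 to $F=tN$ with $t=e^{-B}/(B+2)$. This gives $\Delta\ge(t-t^2e^B)\Sigma\ge t\Sigma/2$.

For the upper bound, $s=\mathrm{PMI}+N$ is a bounded positive semidefinite kernel plus bounded offsets. Average it over the product cells of an increasing sequence of finite partitions that generates the $\sigma$-field. The averages are admissible and converge boundedly almost everywhere to $s$. Therefore

$$
I_{\rm sh}(p)\ge V(s)=I(p)+\mathbb E_pN-\log\mathbb E_pe^N.
$$

It follows that $\Delta\le\mathbb E_p[e^N-1-N]\le\frac12e^B\,\mathbb E_pN^2\le\frac12e^{2B}\Sigma$. ∎

### B.2 Proof of Theorem 4.2

Suppose $Z$ is Gaussian. After a translation and a rotation, it is centered with covariance $\mathrm{diag}(S_j)$. The PMI is $\sum_j\frac{S_j}{1+2S_j}x_jx'_j$ plus quadratic offsets. It is admissible, so $\Delta=0$.

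Conversely, suppose $\Delta=0$. The pair density is

$$
p(x,x')=(2\pi)^{-d}e^{-\|x\|^2/2-\|x'\|^2/2+\Lambda(x+x')},\qquad \Lambda(y)=\log\mathbb E\,e^{y^\top Z-\|Z\|^2}.
$$

The function $\Lambda$ is smooth and satisfies $\Lambda(y)\le\|y\|^2/4$.

Let $\varphi$ be bounded and compactly supported with $\int\varphi\,dx=0$. Since $p$ is positive and continuous, Lemma B.1 applies to $F=t\varphi(x)\varphi(x')/(\mu(x)\mu(x'))$ for small $t>0$. Terms of the PMI that depend on one variable integrate to zero. Dividing by $t$ and letting $t\to0$ gives

$$
\iint\Lambda(x+x')\varphi(x)\varphi(x')\,dx\,dx'\ge0 .
$$

Fix a unit vector $u$ and take $\varphi=\partial_u\eta$ with $\eta\in C_c^\infty$. Integration by parts gives $\iint G(x+x')\eta(x)\eta(x')\,dx\,dx'\ge0$ for $G=\partial_u^2\Lambda$. Letting $\eta$ approximate $\delta_{y/2}-\delta_{y'/2}$ yields

$$
G(y)+G(y')\ge2G\big((y+y')/2\big).
$$

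Thus $G$ is convex.

The function $t\mapsto\Lambda(tu)$ therefore has a convex second derivative. A nonconstant convex function on $\mathbb R$ grows at least linearly in one direction. That would make $\Lambda(tu)$ grow at least cubically, contradicting $\Lambda(tu)\le t^2/4$. So $\Lambda(tu)$ is a polynomial of degree at most two in $t$, for every $u$.

All one-dimensional marginals of the probability measure proportional to $e^{-\|z\|^2}\nu(dz)$ are consequently Gaussian, so this measure is Gaussian. On its affine support, the density of $\nu$ is then the exponential of a quadratic. Since $\nu$ is a probability measure, it is Gaussian. ∎

## C Proof of Theorem 5.3

Absorbing $\log\mu$ into the offsets in Lemma 3.1(1) gives

$$
C(p)=\inf_{s\in\mathcal K}\Big[\log\sum_{x,x'}e^{s(x,x')}-\mathbb E_p\,s\Big], \tag{6}
$$

where $\mathcal K$ is now the cone on the given set of $n$ views. Views of probability zero do not affect (6), because their offsets can be sent to $-\infty$.

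As in Appendix A, it suffices to consider symmetric $s$ with $\sum e^s=1$. Completing the square, write

$$
e^{s(x,x')}=w(x)w(x')e^{-\delta(x,x')},\qquad \delta(x,x')=\tfrac12\|f(x)-f(x')\|^2 .
$$

Then $w(x)^2=e^{s(x,x)}\le1$. Put $T=2\log n$ and define

$$
\bar w=\max\{w,n^{-2}\},\qquad \bar\delta=T^2\big(1-e^{-\delta/T^2}\big),\qquad \bar s(x,x')=\log\bar w(x)+\log\bar w(x')-\bar\delta(x,x').
$$

Since $\bar w\ge w$ and $\bar\delta\le\delta$, we have $\bar s\ge s$.

**Normalization.** The bound $1-e^{-y}\ge y-y^2/2$ and monotonicity give $\bar\delta\ge\min\{\delta,T\}-\frac12$. If either of the two weights was changed, then $e^{\bar s}\le n^{-2}$. Otherwise $e^{\bar s}\le\sqrt e\,\max\{e^s,n^{-2}\}$. Hence $\sum e^{\bar s}\le2\sqrt e\le e^2$.

**Separable representation.** We use the Fourier representation of the Gaussian kernel (Schoenberg, 1938; Rahimi and Recht, 2007). Let $g$ be a standard Gaussian vector and $\omega(x)=g^\top f(x)/T$. Then

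$$
e^{-\delta(x,x')/T^2}=\mathbb E_g\big[\cos\omega(x)\cos\omega(x')+\sin\omega(x)\sin\omega(x')\big].
$$

This kernel is positive semidefinite, so $\bar s\in\mathcal K$. Together with $|\log\bar w|\le T$, the representation also gives

$$
|\mathbb E_p\bar s-\mathbb E_{p'}\bar s|\le(2T+2T^2)\|p-p'\|_\square\le16(\log n)^2\|p-p'\|_\square .
$$

Using $\bar s$ in (6) for $p'$, we obtain

$$
C(p')\le2-\mathbb E_p\,s+16(\log n)^2\|p-p'\|_\square.
$$

Take the infimum over $s$, then exchange $p$ and $p'$. ∎

## D Proofs in Section 5.1

We need a duality lemma and a covering lemma. In the first, Part 1 is a form of the bound of Barber and Agakov (2003). The entropy dual in Part 2 parallels that of Globerson and Roweis (2005) for Mahalanobis metrics.

**Lemma D.1.** *For finite alphabets, the following hold.*

1. *For every $s\in\mathcal K$, $\ I_{\rm sh}(p)\ge H(\mu)+\mathbb E_p\log Q_s(X'\mid X)=I(Z;X)-\mathbb E\,\ell(s,Z)$.*
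2. *$I_{\rm sh}(p)$ is the minimum of $I(q)$ over symmetric distributions $q\succeq p$ with marginals $\mu$, and (3) holds.*
3. *$I_{\rm sh}(p^{\otimes d})=d\,I_{\rm sh}(p)$.*

*Proof.* (1) The score $s'(x,x')=\log Q_s(x\mid x')$ belongs to $\mathcal K$, and $\zeta_{s'}(x)=\sum_y\mu(y)Q_s(x\mid y)$ is a probability distribution in $x$. Hence $-\mathbb E_\mu\log\zeta_{s'}\ge H(\mu)$. The claim follows from (5), Lemma 3.1(1) and the symmetry of $p$.

(2) Let $\Pi$ be a compact convex set of data laws. The Gibbs variational formula for log-sum-exp gives

$$
\mathbb E_\nu\,\ell(s,Z)=\max_q\Big[\mathbb E_q\,s-\mathbb E_{p_\nu}s+H_q(X'\mid X)-H_\nu(X\mid Z)\Big],
$$

where $q$ ranges over distributions with the same first marginal as $p_\nu$. The pairs $(\nu,q)$ with $\nu\in\Pi$ form a compact convex set. The bracket is continuous and concave on this set, and affine in $s$. By the minimax theorem (Sion, 1958), $\inf_{s\in\mathcal K}$ and $\max_{\nu,q}$ can be exchanged.

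The infimum of $\mathbb E_qs-\mathbb E_{p_\nu}s$ over the cone $\mathcal K$ is either $0$ or $-\infty$. It is $0$ exactly when $q$ has the same two marginals as $p_\nu$ and its symmetrization dominates $p_\nu$. For such $q$, the entropy terms equal $I(Z;X)-I(q)$, and symmetrizing does not increase $I(q)$. Writing $I_*(p)$ for the minimum in the statement, we get

$$
\inf_{s\in\mathcal K}\max_{\nu\in\Pi}\mathbb E_\nu\,\ell(s,Z)=\max_{\nu\in\Pi}\big[I(Z;X)-I_*(p_\nu)\big].
$$

For $\Pi=\{\nu\}$, this identity and Part 1 give $I_{\rm sh}\ge I_*$. Lemma 3.1(2) gives the reverse inequality. Taking $\Pi$ to be the whole simplex proves (3).

(3) Concatenating encoders gives "$\ge$". Let $q$ attain the minimum in Part 2. Both $p$ and $q-p$ are positive semidefinite, so expanding the tensor power gives $q^{\otimes d}\succeq p^{\otimes d}$. Lemma 3.1(2) gives "$\le$". ∎

**Lemma D.2 (Soft covering in cut norm).** *Consider any finite channel and data law $\nu$. Let $Z_1,\dots,Z_M$ be independent with law $\nu$, and let $\hat p=\frac1M\sum_iW_{Z_i}\otimes W_{Z_i}$. For every $\gamma>0$,*

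$$
\mathbb E\|\hat p-p\|_\square\le16\Big(\sqrt{\gamma/M}+\mathbb P\big(W_Z(X)>\gamma\mu(X)\big)\Big).
$$

*The same bound holds for $\mathbb E\|\hat\mu-\mu\|_1$, where $\hat\mu$ is the marginal of $\hat p$.*

*Proof.* Write $Wu(z)=\sum_xW_z(x)u(x)$. By polarization,

$$
\|\hat p-p\|_\square\le2\sup_{|u|\le1}\Big|\frac1M\sum_i(Wu(Z_i))^2-\mathbb E(Wu(Z))^2\Big|.
$$

Symmetrization with independent signs $\epsilon_i$ costs a factor $2$. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that

$$
\mathbb E\sup_t\Big|\sum_i\epsilon_i\phi(t_i)\Big|\le2L\,\mathbb E\sup_t\Big|\sum_i\epsilon_it_i\Big|
$$

when $\phi$ is $L$-Lipschitz, $\phi(0)=0$, and $t$ ranges over a bounded set. Apply it to the square on $[-1,1]$, with $L=2$. This gives

$$
\mathbb E\|\hat p-p\|_\square\le16\sum_x\mathbb E\Big|\frac1M\sum_i\epsilon_iW_{Z_i}(x)\Big|.
$$

Split $W_z(x)$ according to whether it exceeds $\gamma\mu(x)$. The part above the threshold contributes at most $\mathbb P(W_Z(X)>\gamma\mu(X))$ to the sum. The other part has second moment at most $\gamma\mu(x)^2$, so it contributes at most $\sum_x\mu(x)\sqrt{\gamma/M}=\sqrt{\gamma/M}$. The last claim follows by taking $v=1$ in the cut norm. ∎

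Only the likelihood ratio of a single view appears in this bound, although $\hat p$ is a distribution of pairs.

**Lemma D.3.** *In the setting of Section 5.2, suppose the one-coordinate variable $\log(W_Z(X)/\mu(X))$ lies in an interval of length $A>0$. Let $M=\lceil d^6\exp(dI_1+2A\sqrt{d\log d})\rceil$. Then $\mathbb E\|\hat p-p^{\otimes d}\|_\square\le32d^{-3}$. For fixed $W$, $\nu$ and $A$,*

$$
\mathbb E\,\Delta(\hat p)\ge d\big(I_1-I_{\rm sh}(p)\big)-O\big(\sqrt{d\log d}\big).
$$

*Proof.* Apply Lemma D.2 to $W^{\otimes d}$ with $\log\gamma=dI_1+2A\sqrt{d\log d}$. Then $\sqrt{\gamma/M}\le d^{-3}$, and Hoeffding's inequality bounds the probability term by $d^{-8}$. This proves the first claim.

Theorem 5.3 with $n=|\mathcal X|^d$ and Lemma D.1(3) now give

$$
\mathbb E\,C(\hat p)\ge d\big(2H(\mu)-I_{\rm sh}(p)\big)-O(1).
$$

Conditioning on the index of the data point gives

$$
H(\hat p)\le\log M+\frac2M\sum_iH\big(W^{\otimes d}_{Z_i}\big). \tag{7}
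$$

The right side has expectation $\log M+2dH(X\mid Z)$. By (4),

$$
\mathbb E\,\Delta(\hat p)\ge d\big(2I_1-I_{\rm sh}(p)\big)-\log M-O(1),
$$

and the value of $M$ gives the claim. ∎

### D.1 Proof of Theorem 5.1

Identity (3) is part of Lemma D.1. For $s\in\mathcal K$, the sum $s_d(x,x')=\sum_js(x_j,x'_j)$ lies in the corresponding cone on $\mathcal X^d$. Since $Q_{s_d}$ is a product kernel, $\ell(s_d,z)=\sum_j\ell(s,z_j)$. For any data distribution on $\mathcal Z^d$, (2) and Lemma D.1(1) therefore give

$$
\Delta\le I(Z;X)-I_{\rm sh}\le d\max_{z\in\mathcal Z}\ell(s,z).
$$

Taking the infimum over $s$ proves the upper bound.

For the lower bound, apply Lemma D.3 to a maximizer $\nu$ in (3). Some realization of the dataset has $\Delta(\hat p)$ at least its expectation. ∎

### D.2 Proof of Corollary 5.2

Let $\nu$ be uniform. By (3),

$$
\Gamma(W)\ge I(Z;X)-I(X;X')=I(Z;X'\mid X). \tag{8}
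$$

If this vanishes, then $W_z$ equals the conditional law of $X'$ given $X=x$ whenever $W_z(x)>0$. Hence overlapping rows are equal.

Conversely, suppose overlapping rows are equal. Discard unused outputs, and let $W^x$ be the row whose support contains $x$. For $s(x,x')=\beta\mathbf 1\{W^x=W^{x'}\}+\log W^{x'}(x')$, we have $Q_s(\cdot\mid x)\to W^x$ as $\beta\to\infty$. Thus $\Gamma=0$.

For replacement, $X'$ given $X$ is a replacement channel with parameter $\theta^2$, so the right side of (8) is $H_m(\theta^2)-H_m(\theta)$. The logarithm of this transition matrix is a constant plus a nonnegative multiple of the identity, so it lies in $\mathcal K$. For this score, $\ell(s,z)$ is independent of $z$ and equals the same value.

For masking with mask symbol $*$, the right side of (8) is $\theta(1-\theta)\log m$. Take

$$
s(x,x')=(\log m)\big(\mathbf 1\{x=x'\ne*\}-\mathbf 1\{x'\ne*\}\big).
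$$

Every row sum of $e^s$ is at most $3$. On positive pairs, $s=-\log m$ if $X=*$ and $X'\ne*$, and $s=0$ otherwise. Hence $\ell(s,z)\le\theta(1-\theta)\log m+\log3$. ∎

## E Proofs of Theorem 5.4 and Corollary 5.5

### E.1 Proof of Theorem 5.4

Let $J$ be the uniform index of the data point. Information quantities below are computed for a fixed dataset, and $\mathbb E$ averages over datasets.

If $R<I_1$, Shannon's random coding theorem gives decoders $\hat J(X)$ whose error probability $\varepsilon$ satisfies $\mathbb E\varepsilon\to0$. Fano's inequality gives $\mathbb E\,I(J;X)/d\to R$.

If $R>I_1$, apply Lemma D.2 with $\log\gamma=d(R+I_1)/2$. By Hoeffding's inequality, both $\mathbb E\|\hat p-p^{\otimes d}\|_\square$ and $\mathbb E\|\hat\mu-\mu^{\otimes d}\|_1$ are exponentially small. Two distributions on $n$ points have entropies that differ by at most $\log2$ plus $\log n$ times their total variation distance. Hence $\mathbb E H(\hat\mu)=dH(\mu)+O(1)$ and $\mathbb E\,I(J;X)/d\to I_1$.

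The same two arguments for the channel $z\mapsto W_z\otimes W_z$ give $\mathbb E\,I(J;X,X')/d\to\min\{R,I_2\}$. The first limit follows from (2).

For the second limit, suppose first that $R>I_1$. The estimates above, Theorem 5.3, (4) and Lemma D.1(3) give $\mathbb E\,I_{\rm sh}(\hat p)=dI_{\rm sh}(p)+O(1)$.

Now suppose $R<I_1$, and decode each view. For the decoded pair, take $s(j,j')=(\log M)\mathbf 1\{j=j'\}$. Then $Q_s$ is at least $1/2$ on the diagonal and at least $1/(2M)$ elsewhere. Lemma 3.1(3), Lemma D.1(1) and Fano's inequality give

$$
I_{\rm sh}(\hat p)\ge H(\hat J)-\log2-2\varepsilon\log M\ge(1-3\varepsilon)\log M-2\log2 .
$$

Since $I_{\rm sh}(\hat p)\le I(\hat p)\le\log M$, the limit is $R$. ∎

### E.2 Proof of Corollary 5.5

Let $\theta=d^{-1/4}$ and let $\nu$ be uniform. Then $dI_1=\frac12\sqrt d+O(1)$ and $dI(p)=\frac12+o(1)$. For large $d$ we may take $A=3\theta$ in Lemma D.3, so that $\log M=(\frac12+o(1))\sqrt d$.

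Choose a dataset with $\|\hat p-p^{\otimes d}\|_\square\le32d^{-3}$. For large $d$, Theorem 5.3 gives

$$
C(\hat p)\ge2d\log2-dI(p)-2-o(1)\ge2d\log2-3.
$$

Since $H(\hat\mu)\le d\log2$, (4) gives $I_{\rm sh}(\hat p)\le3$. All rows of the channel have the same entropy, so (7) gives

$$
I(\hat p)\ge\Delta(\hat p)\ge2dI_1-\log M-3=\big(\tfrac12-o(1)\big)\sqrt d. \qquad ∎
$$

## F Proof of Theorem 6.1

To apply the finite-alphabet lower bound, we replace the Gaussian channel by a slightly more informative finite one. Such replacements are known as channel upgrading (Tal and Vardy, 2013).

**Lemma F.1.** *Let $\mathcal Z\subset\mathbb R$ be finite and let $\eta>0$. There is a channel $\widetilde W$ on $\mathcal Z$ with a finite output alphabet and the following properties.*

1. *The channel $z\mapsto\mathcal N(z,1)$ is $\widetilde W$ followed by a Markov kernel.*
2. *For every $d$ and every data law on $\mathcal Z^d$, the pair laws $\tilde p$ under $\widetilde W^{\otimes d}$ and $p$ under Gaussian noise satisfy $I(\tilde p)\le I(p)+2d\eta$ and $\Delta(p)\ge\Delta(\tilde p)-2d\eta$.*

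*Proof.* Let $\phi_z$ be the density of $\mathcal N(z,1)$ and put $\Phi=\sum_{z\in\mathcal Z}\phi_z$. For an integer $k$, define

$$
\kappa_z(x)=\frac1k\Big\lfloor\frac{k\phi_z(x)}{\Phi(x)}\Big\rfloor .
$$

The vector $\kappa(x)=(\kappa_z(x))_z$ takes finitely many values. Given $(Z,X)=(z,x)$, set $U=*$ with probability $\kappa_z(x)\Phi(x)/\phi_z(x)$, and set $U=z$ otherwise. The output of $\widetilde W$ is $\widetilde X=(*,\kappa(X))$ if $U=*$, and $\widetilde X=U$ otherwise.

Given $Z=z$, the subdensity of $X$ on the event $\widetilde X=(*,c)$ is $c_z\Phi(x)\mathbf 1\{\kappa(x)=c\}$. After normalization it does not depend on $z$. Every other output reveals $z$. Thus $X$ can be generated from $\widetilde X$ alone, which proves Part 1.

Next, $\mathbb P(U\ne*\mid Z=z)=\int(\phi_z-\kappa_z\Phi)\le|\mathcal Z|/k$. For large $k$, therefore, $H(U)\le\eta$ under every input law. Since $\widetilde X$ is a function of $(X,U)$, the chain rule gives $I(\tilde p)\le I(p)+2d\eta$. Lemma 3.1(3) gives $I_{\rm sh}(p)\le I_{\rm sh}(\tilde p)$, and Part 2 follows. ∎

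**Upper bound.** Let $S<\infty$, $\rho=S/(1+S)$ and $\sigma^2=(1+2S)/(1+S)$. Then

$$
\mathbb E\|X'-\rho X\|^2=(1-\rho)^2\,\mathbb E\|Z\|^2+(1+\rho^2)d\le d\sigma^2 .
$$

Let $Q(\cdot\mid x)$ be the density of $\mathcal N(\rho x,\sigma^2I_d)$. The density $\mu$ is bounded and has a finite second moment, so $\log\mu\in L_1(\mu)$. The score $s=\log Q(x'\mid x)-\log\mu(x')$ is thus admissible, with $f(x)=\sqrt\rho\,x/\sigma$, and $\mathbb E_{\mu\otimes\mu}e^s=1$. By Lemma 3.1(1),

$$
I_{\rm sh}(p)\ge h(X)-\tfrac d2\log(2\pi e\sigma^2)=I(Z;X)-d\,\Gamma_S .
$$

With (2), this gives $\Delta\le d\Gamma_S$. Any law with a finite second moment satisfies some finite power constraint, so $\Delta_d(\infty)\le d\Gamma_\infty$.

**Lower bound.** Fix $S<\infty$ and $\eta>0$. Choose finitely supported scalar laws with second moments below $S$ that converge weakly to $\mathcal N(0,S)$. Each has $I(Z;X)\le\frac12\log(1+S)$. By lower semicontinuity of mutual information, $\liminf I(Z;X,X')\ge\frac12\log(1+2S)$. Hence one of these laws, $\nu$, satisfies

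$$
I(Z;X)-I(X;X')=I(Z;X,X')-I(Z;X)\ge\Gamma_S-\eta .
$$

Take $\widetilde W$ from Lemma F.1 for the support of $\nu$. On one coordinate, $I(Z;\widetilde X)\ge I(Z;X)$ and $I_{\rm sh}(\tilde p)\le I(\tilde p)\le I(X;X')+2\eta$. Therefore $I(Z;\widetilde X)-I_{\rm sh}(\tilde p)\ge\Gamma_S-3\eta$.

Draw the dataset of Lemma D.3 for $(\nu,\widetilde W)$. By that lemma and Lemma F.1(2), its price under Gaussian noise satisfies

$$
\mathbb E\,\Delta\ge d(\Gamma_S-5\eta)-o(d).
$$

By the law of large numbers, $\frac1M\sum_i\|Z_i\|^2\le dS$ with probability $1-o(1)$. Since $0\le\Delta\le\log M=O(d)$, the remaining datasets contribute $o(d)$ to the expectation. Thus $\liminf_d\Delta_d(S)/d\ge\Gamma_S-5\eta$. Let $\eta\to0$. The case $S=\infty$ follows from $\Delta_d(\infty)\ge\Delta_d(S)$ and $\Gamma_S\uparrow\Gamma_\infty$.

**Cosine scores.** Restricting the class can only increase the error, so only the upper bound needs proof. Define

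$$
s(x,x')=-\tfrac14\|x-x'\|^2,\qquad s_\beta(x,x')=\frac{\beta^2}2\sum_{j=1}^d\Big(\cos\frac{x_j-x'_j}\beta-1\Big).
$$

Up to a constant, $s_\beta$ is a cosine score in dimension $2d$. We have $s\le s_\beta\le0$, and $s_\beta\to s$ pointwise as $\beta\to\infty$. Bounded convergence gives $\zeta_{s_\beta}\to\zeta_s$.

The function $(4\pi)^{-d/2}\zeta_s$ is a probability density, so $-\mathbb E_\mu\log\zeta_s\ge h(X)-\frac d2\log(4\pi)$. Also $\mathbb E_ps=-d/2$. Fatou's lemma, applied to $-\log\zeta_{s_\beta}\ge0$, now gives

$$
\liminf_{\beta\to\infty}\big[-\mathcal L(s_\beta)\big]\ge h(X)-\tfrac d2\log(4\pi e)=I(Z;X)-\tfrac d2\log2\ge I(p)-d\,\Gamma_\infty . \qquad ∎
$$
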